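\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cS}{\mathcal S}
\newcommand{\Oh}{\mathcal O}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Prob}{\operatorname{Prob}}

\begin{document}

\title{\bf The Ratio between Structured and Unstructured Condition Numbers of Toeplitz and Hankel Tikhonov Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}
Diao, Wei and Qiao derived the structured condition numbers of Tikhonov regularization, bounded them from above in terms of the unstructured ones, and left the size of the ratio open. We study this ratio for real $m\times n$ Toeplitz and Hankel matrices, $m\ge n\ge2$, and the whole solution vector. For problems in standard form, the worst-case ratio of the absolute normwise condition numbers is determined. It is zero for $m>n$. For $m=n$ it equals $\min\{\gamma,\eta_n\}$ up to a factor $\Oh(\sqrt n)$, where $\gamma$ is the least permitted relative distance from the regularization parameter to the singular values, and $\eta_n$ is $(3.2099\ldots)^{-n}$ up to polynomial factors. In every order $n\ge3$ there are square problems whose structured normwise, mixed and componentwise condition numbers stay bounded while the three unstructured ones diverge. In contrast, the normwise ratio has a positive lower bound depending only on $m$ and $n$ once five singular values lie below the parameter. For a Gaussian white noise right-hand side, and a fixed parameter relatively separated from the smallest singular value, it is at least of order $tn^{-1/4}$ with probability at least $1-2t$. The last two results have counterparts for general regularization matrices under additional assumptions.
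\end{quote}

{\small {\bf Keywords:} Tikhonov regularization, Toeplitz matrix, Hankel matrix, structured condition number, displacement rank.

{\bf AMS Subject Classification:} 15A12, 15B05, 65F22, 65F35.}

\section{Introduction}

Given $A\in\R^{m\times n}$ with $m\ge n\ge 2$, a vector $b\in\R^m$ and a parameter $\lambda>0$, Tikhonov regularization solves
\begin{equation}\label{tik}
\min_x\left\{\|Ax-b\|^2+\lambda^2\|Lx\|^2\right\}.
\end{equation}
We suppose that the null spaces of $A$ and $L$ intersect trivially. The solution, assumed nonzero, and its residual are
\[
x=PA^\top b,\qquad r=b-Ax,\qquad\text{where}\quad P=(A^\top A+\lambda^2L^\top L)^{-1}.
\]
They satisfy $A^\top r=\lambda^2L^\top Lx$. The problem is in \emph{standard form} if $L=I$. With the singular values $\sigma_1\ge\dots\ge\sigma_n$ of $A$ we associate
\[
d_i=\sigma_i^2+\lambda^2,\qquad \gamma_i=\frac{|\sigma_i^2-\lambda^2|}{\sigma_i^2+\lambda^2},\qquad \gamma_*=\min_i\gamma_i .
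\]
Thus $\gamma_i=0$ exactly when the filter factor $\sigma_i^2/d_i$ equals $1/2$.

When $A$ is structured, one may admit only perturbations of the same structure. The main theorem of Diao, Wei and Qiao \cite[Theorem 1]{DWQ} gives the resulting normwise, mixed and componentwise condition numbers $\kappa_\cS$, ${\sf m}_\cS$, ${\sf c}_\cS$ for linear structures. For Toeplitz and Hankel matrices they deduced \cite[Proposition 1]{DWQ}
\begin{equation}\label{old}
\kappa_\cS\le\sqrt{2n}\,\kappa,\qquad {\sf m}_\cS\le{\sf m},\qquad {\sf c}_\cS\le{\sf c},
\end{equation}
where $\kappa$, ${\sf m}$, ${\sf c}$ are the unstructured condition numbers. These inequalities do not say how much is gained, and the authors proposed the ratio as a topic for further research. Meng and Zheng \cite{MZ} and Ahmad and Khatun \cite{AK} obtained further formulas and numerical comparisons. Structured least squares problems were treated by Xu, Wei and Qiao \cite{XWQ}. We know of no earlier lower bound for the ratio for problem \eqref{tik}.

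More is known for nonsingular linear systems. Rump \cite{RumpI} showed that the normwise Toeplitz ratio has a positive lower bound in each dimension. Rump and Sekigawa \cite{RS} found its exponential rate $(3.2099\ldots)^{-n}$, which comes from Boyd's inequality for polynomial factors \cite{Boyd}. Large gaps under componentwise perturbations were exhibited in \cite{RumpII}. B\"ottcher and Grudsky \cite{BG} showed that, for banded Toeplitz systems with a random solution, a large normwise gain is improbable; see \cite{DW} for underdetermined systems. For a linear system, the gradient of a solution component with respect to $A$ has rank one. For \eqref{tik} it is a difference of two rank-one matrices, and their structured parts can cancel. This cancellation is the difficulty here.

In this paper we supply lower bounds to go with the first inequality in \eqref{old}. They are stated for the ratio $\rho$ of the absolute normwise condition numbers of $x$, which satisfies $\rho/\sqrt n\le\kappa_\cS/\kappa\le\rho$. For the standard form, Theorems \ref{th:square} and \ref{th:inf} determine the worst case of $\rho$ for all $m\ge n\ge2$, up to a factor $\Oh(\sqrt n)$. The rate of Rump and Sekigawa persists for square matrices unless $\gamma_*$ is exponentially small. For rectangular matrices the infimum is zero. Theorem \ref{th:three} shows that, for $m=n\ge3$, none of the three unstructured condition numbers can be bounded in terms of its structured counterpart. Theorems \ref{th:cluster} and \ref{th:noise} give positive bounds for every shape, when the smallest singular values are clustered or the right-hand side is noisy.

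The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean or spectral norm and the Frobenius norm, and $s_j(\cdot)$ is the $j$-th largest singular value. Entries of vectors and matrices are numbered from $0$. A vector $p$ is identified with the polynomial $\sum_ip_iz^i$, so that $pq$ denotes a polynomial product, whereas $p^\top q$ and $pq^\top$ are matrix products. Integrals without limits are taken over the unit circle $\T$ with normalized arc length. The matrix $Z_n$ is the $n\times n$ down-shift.

Section \ref{sec:pre} collects preliminaries. The worst case is studied in Section \ref{sec:worst}, clustered singular values in Section \ref{sec:cluster}, and noisy data in Section \ref{sec:noise}. The last section lists what remains open.

\section{Preliminaries}\label{sec:pre}

We first write the condition numbers in terms of polynomials, and then record some facts on polynomial products and Gaussian vectors.

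\subsection{The condition numbers and their ratio}

Let $J$ be the reversal matrix. If $A$ is Toeplitz, then $AJ$ is Hankel, and replacing $(A,L)$ by $(AJ,LJ)$ only reverses $x$. All condition numbers are unchanged. So is the standard form, since only $L^\top L$ matters. Our results therefore hold for both structures, and in the proofs we take
\[
A=H(a)=[a_{i+j}]=\sum_{k=0}^{m+n-2}a_kS_k,
\]
where $S_k$ has ones on the $k$-th antidiagonal and zeros elsewhere. Note that $p^\top H(e)q=e^\top(pq)$ for $p\in\R^m$, $q\in\R^n$ and $e\in\R^{m+n-1}$.

Differentiating the normal equations gives
\[
{\rm d}x=P\left(({\rm d}A)^\top r-A^\top({\rm d}A)x\right)+PA^\top{\rm d}b .
\]
Let $D_\cS$ and $D$ be the Jacobians of $x$ with respect to $a$ and ${\sf vec}(A)$. For the whole vector $x$, the expressions in \cite[Theorem 1]{DWQ} are
\[
\kappa_\cS=\frac{\|[D_\cS,\,PA^\top]\|\,\|[a;b]\|}{\|x\|},\qquad
{\sf m}_\cS=\frac{\|y\|_\infty}{\|x\|_\infty},\qquad
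{\sf c}_\cS=\max_i\frac{y_i}{|x_i|},
\]
with $y=|D_\cS||a|+|PA^\top||b|$. Replacing $D_\cS$ and $a$ by $D$ and ${\sf vec}(A)$ gives $\kappa$, ${\sf m}$ and ${\sf c}$. Hence
\[
\frac{\kappa_\cS}{\kappa}=\nu\rho,\qquad
\rho=\frac{\|[D_\cS,\,PA^\top]\|}{\|[D,\,PA^\top]\|},\qquad
\nu=\frac{\|[a;b]\|}{\|[A,\,b]\|_F}\in\left[\frac1{\sqrt n},\,1\right].
\]
The factor $\nu$ only compares two ways of measuring the data. We put
\[
N_\cS=\|D_\cS\|,\qquad N=\|D\|,\qquad \omega=\left(\|r\|^2+\|x\|^2/\|P\|\right)^{1/2}.
\]
For $h\in\R^n$, the formula for ${\rm d}x$ gives $D^\top h={\sf vec}\,G(h)$ and $D_\cS^\top h=g(h)$, where
\begin{equation}\label{grad}
G(h)=r(Ph)^\top-(APh)x^\top,\qquad g(h)=r\,(Ph)-(APh)\,x .
\end{equation}
The coefficients of the polynomial $g(h)$ are the antidiagonal sums of $G(h)$.

\begin{lemma}\label{le:basic}
\begin{itemize}
\item[\rm(i)] $\rho\le\sqrt n$. If $N\le CN_\cS$, then $\rho\ge1/(1+C)$.
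\item[\rm(ii)] If $N>0$ and $b$ is replaced by $tb$, then $\rho\to N_\cS/N$ and $\nu\to1$ as $t\to\infty$.
\item[\rm(iii)] $N\le\|P\|\|r\|+\|AP\|\|x\|\le\sqrt2\,\|P\|\omega$, and $\omega\le\|b\|$. If $L=I$, then
\[
N\le\max_i\frac{(\|r\|^2+\sigma_i^2\|x\|^2)^{1/2}}{d_i}\le\|P\|\omega .
\]
\end{itemize}
\end{lemma}

\begin{proof}
An antidiagonal has at most $n$ entries, so $\|g(h)\|\le\sqrt n\|G(h)\|_F$. Together with $\|[D,PA^\top]\|\le N+\|PA^\top\|$, this gives (i). Part (ii) holds because $D$ and $D_\cS$ are linear in $b$, while $PA^\top$ does not depend on $b$.

The first chain in (iii) follows from \eqref{grad} and $\|AP\|^2\le\|P\|$. Since $r^\top Ax=\lambda^2\|Lx\|^2$, we have $\|b\|^2\ge\|r\|^2+x^\top P^{-1}x\ge\omega^2$. For $L=I$, the relation $A^\top r=\lambda^2x$ yields
\[
\|G(h)\|_F^2=\|r\|^2\|Ph\|^2+\|x\|^2\|APh\|^2-2\lambda^2(x^\top Ph)^2 .
\]
Drop the last term and expand $h$ in right singular vectors of $A$.
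\end{proof}

\subsection{Products of polynomials}

For real vectors $p\in\R^m$ and $q\in\R^n$ we have $\|pq\|\le\sqrt n\|p\|\|q\|$. If $m=n$, then also
\begin{equation}\label{inner}
|p^\top q|\le\int|p||q|\le\|pq\| .
\end{equation}
Define
\[
\eta_{m,n}=\min\{\|pq\|:\ p\in\R^m,\ q\in\R^n,\ \|p\|=\|q\|=1\},\qquad\eta_n=\eta_{n,n}.
\]
Let $\delta=\exp(2{\sf G}/\pi)=1.7916\ldots$, where ${\sf G}=\int_0^{\pi/2}\log(2\cos(\varphi/2))\,{\rm d}\varphi$ is Catalan's constant. Then $\delta^2=3.2099\ldots$. Boyd \cite{Boyd} proved that nonzero polynomials satisfy $\|p\|_\T\|q\|_\T\le\delta^{\deg(pq)}\|pq\|_\T$, where $\|\cdot\|_\T$ is the maximum modulus on $\T$. The following consequence is essentially known \cite{Boyd,RS}.

\begin{lemma}\label{le:eta}
$\delta^{-(m+n-2)}/\sqrt{m+n-1}\le\eta_{m,n}\le1$, and $\eta_n\le\sqrt2\,n\,\delta^{-2(n-1)}$.
\end{lemma}

\begin{proof}
The lower bound follows from Boyd's inequality and $\|f\|\le\|f\|_\T\le\sqrt{1+\deg f}\,\|f\|$. The choice $p=q=1$ gives $\eta_{m,n}\le1$. For $k\ge1$ let
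\begin{equation}\label{pk}
p_k(z)=\prod_{j=1}^k\left(z+\exp({\rm i}\varphi_j)\right),\qquad\varphi_j=-\frac\pi2+\frac{(2j-1)\pi}{2k}.
\end{equation}
This polynomial is real, and $p_k(z)p_k(-z)=1+(-z^2)^k$. The midpoint rule overestimates the integral of a concave function, so $p_k(1)=\prod_j2\cos(\varphi_j/2)\ge\delta^k$. Hence $\|p_k\|^2\ge\delta^{2k}/(k+1)$. Now take $k=n-1$.
\end{proof}

For $0\le s\le m-n$, let $V_s\in\R^{m\times n}$ be the isometry $u\mapsto z^su$. The square Hankel matrix $V_s^\top A$ is symmetric, so
\begin{equation}\label{window}
A^\top V_su=V_s^\top Au,\qquad\|A^\top V_su\|\le\|Au\|.
\end{equation}
Rump \cite{RumpI} used a Hankel matrix of norm one that fixes a given vector. We need a family of such matrices. For a real polynomial $f\ne0$ and an integer $s$, let $e^f_s$ consist of the Fourier coefficients of $z^sf(z)/f(\bar z)$ with indices $0,\dots,m+n-2$. These coefficients are real. Put $E^f_s=H(e_s^f)$, so that
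\begin{equation}\label{symbol}
p^\top E_s^fq=\int z^s\,\frac{f(z)}{f(\bar z)}\,p(\bar z)q(\bar z).
\end{equation}

\begin{lemma}\label{le:symbol}
We have $\|E_s^f\|\le1$, and $\sum_s\|B^\top e^f_s\|^2\le\|B\|_F^2$ for every real matrix $B$ with $m+n-1$ rows. For nonzero $u\in\R^n$, $v\in\R^m$ and $0\le s\le m-n$,
\[
E_s^uu=V_su,\qquad(E_{-s}^v)^\top v=V_s^\top v .
\]
\end{lemma}

\begin{proof}
The functions $z^sf(z)/f(\bar z)$ have modulus one almost everywhere and form an orthonormal system. The second inequality is Bessel's inequality, applied to each column of $B$. The other assertions are read off from \eqref{symbol}.
\end{proof}

\subsection{Gaussian estimates}

The next lemma is a standard application of exponential moments.

\begin{lemma}\label{le:gauss}
Let $\xi$ be a standard Gaussian vector, $c$ a fixed vector, $t>0$ and $\|B\|_F=\|C\|_F=1$. Then
\[
\Prob\left(\|B(c+\xi)\|\le t\right)\le2t,\qquad\Prob\left(\|B\xi\|\le t\|C\xi\|\right)\le2t .
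\]
\end{lemma}

\begin{proof}
By Markov's inequality and completion of the square, the first probability is at most
\[
{\bf E}\exp\left(\frac12-\frac{\|B(c+\xi)\|^2}{2t^2}\right)\le{\rm e}^{1/2}\det\left(I+\frac{B^\top B}{t^2}\right)^{-1/2}\le{\rm e}^{1/2}t .
\]
The matrix $W=I-C^\top C/2$ satisfies $0\prec W\preceq I$ and $\det W\ge1/2$. So the second probability is at most
\[
{\bf E}\exp\left(\frac{\|C\xi\|^2}4-\frac{\|B\xi\|^2}{4t^2}\right)
=\det\left(W+\frac{B^\top B}{2t^2}\right)^{-1/2}
\le\left(\frac12\left(1+\frac1{2t^2}\right)\right)^{-1/2}\le2t.\qedhere
\]
\end{proof}

\section{The Worst-Case Ratio}\label{sec:worst}

In this section $L=I$. We prove a lower bound for square matrices, and then construct problems with a small ratio.

\subsection{A lower bound for square matrices}

\begin{theorem}\label{th:square}
Let $A$ be an $n\times n$ Toeplitz or Hankel matrix, $L=I$ and $\gamma_*>0$. For every right-hand side,
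\[
\rho\ge\left(1+\frac{\sqrt{2n}}{\gamma_*}+\frac1{\eta_n}\right)^{-1}\ge\frac14\min\left\{\frac{\gamma_*}{\sqrt n},\,\eta_n\right\}.
\]
\end{theorem}

\begin{proof}
The Hankel matrix $A$ has orthonormal eigenvectors $u_i$ with eigenvalues $\alpha_i=\pm\sigma_i$. Moreover $r=\lambda^2Pb$ and $x=APb$. For $h=u_i$ the two terms of $g(h)$ have a common factor:
\[
g(u_i)=u_i\,(r-\alpha_ix)/d_i .
\]
From the definition of $\eta_n$ and from \eqref{inner} we obtain
\begin{equation}\label{two}
\|r-\alpha_ix\|\le\frac{d_iN_\cS}{\eta_n},\qquad
\gamma_i|u_i^\top b|=|u_i^\top(r-\alpha_ix)|\le d_iN_\cS .
\end{equation}
The second inequality gives $|u_i^\top r|=\lambda^2|u_i^\top b|/d_i\le\lambda^2N_\cS/\gamma_*$. Summing squares, and then using the first inequality in \eqref{two}, we find for every $i$ that
\[
\frac{\|r\|}{d_i}\le\frac{\sqrt n}{\gamma_*}N_\cS,\qquad
\frac{\sigma_i\|x\|}{d_i}\le\left(\frac{\sqrt n}{\gamma_*}+\frac1{\eta_n}\right)N_\cS .
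\]
Lemma \ref{le:basic}(iii) yields $N\le(\sqrt{2n}/\gamma_*+1/\eta_n)N_\cS$, and Lemma \ref{le:basic}(i) completes the proof.
\end{proof}

\subsection{Extremal problems}

The square examples are perturbations of singular Hankel matrices. For a real polynomial $p$ of degree $k\le n-1$, there is an $n\times n$ Hankel matrix whose null space is
\[
\mathcal K_p=\{pf:\ \deg f\le n-1-k\}.
\]
For $k=0$ take the zero matrix. Otherwise set $a_0=\dots=a_{k-2}=0$ and $a_{k-1}=1$, and continue by the linear recurrence with characteristic polynomial $p$. Then $H(a)$ annihilates $\mathcal K_p$, and its leading $k\times k$ block is nonsingular.

\begin{lemma}\label{le:limit}
Let $A_0,A_1$ be $n\times n$ Hankel matrices, and let $\Pi\ne0$ be the orthogonal projector onto the null space of $A_0$. Suppose that $Q=\Pi A_1\Pi$ satisfies $Q^2=\Pi$. Fix $\tau>0$, and put $A=A_0+\varepsilon A_1$ and $\lambda=\tau\varepsilon$. For small $\varepsilon>0$, every $x$ is the regularized solution for $b=(A+\lambda^2A^{-1})x$. As $\varepsilon\to0$,
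\[
\varepsilon A^{-1}=Q+\Oh(\varepsilon),\qquad\|AP\|=\Oh(\varepsilon^{-1}),\qquad\gamma_*,\gamma_n\to\frac{|1-\tau^2|}{1+\tau^2},
\]
and, uniformly in $x$ and in unit vectors $h$,
\begin{equation}\label{limit}
\varepsilon(1+\tau^2)G(h)=\tau^2(Qx)(\Pi h)^\top-(Qh)x^\top+\Oh(\varepsilon\|x\|).
\end{equation}
If the null space is $\mathcal K_p$ with $\deg p\in\{n-2,n-1\}$, then $A_1$ can be chosen so that $Q=\Pi$.
\end{lemma}

\begin{proof}
Partition $A$ according to the range and the null space of $A_0$. The first diagonal block has a bounded inverse, the off-diagonal blocks are $\Oh(\varepsilon)$, and the Schur complement is $\varepsilon Q+\Oh(\varepsilon^2)$. Thus $W=\varepsilon A^{-1}=Q+\Oh(\varepsilon)$. In particular each $\varepsilon/\sigma_i$ tends to $0$ or $1$, and $\varepsilon/\sigma_n\to1$. This gives the limit of $\gamma_*$ and $\gamma_n$. The normal equations hold for the stated $b$, and
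\[
r=\varepsilon\tau^2Wx,\qquad\varepsilon^2P=W^2(I+\tau^2W^2)^{-1},\qquad\varepsilon AP=W(I+\tau^2W^2)^{-1}.
\]
Substitution in \eqref{grad} proves \eqref{limit}.

For the last assertion write $A_1=H(e)$. If $\deg p=n-1$, we need only $e^\top(p^2)=\|p\|^2$. If $\deg p=n-2$, we need $e^\top(p^2)=e^\top(z^2p^2)=\|p\|^2$ and $e^\top(zp^2)=p^\top(zp)$. These equations are solvable because $p^2,zp^2,z^2p^2$ are linearly independent.
\end{proof}

\begin{theorem}\label{th:inf}
For $m\ge n\ge2$ and $0\le\gamma<1$, let $\rho_{m,n}(\gamma)$ be the infimum of $\rho$ over all $m\times n$ Toeplitz (or Hankel) matrices, all right-hand sides and all $\lambda>0$ with $\gamma_*\ge\gamma$, where $L=I$. Then
\[
\frac14\min\left\{\frac\gamma{\sqrt n},\,\eta_n\right\}\le\rho_{n,n}(\gamma)\le\min\left\{\sqrt2\,\gamma,\,\eta_n\right\},
\qquad\rho_{m,n}(\gamma)=0\quad(m>n).
\]
In particular, $\eta_n/4\le\rho_{n,n}(\gamma)\le\eta_n$ whenever $\gamma\ge\sqrt n\,\eta_n$.
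\end{theorem}

\begin{proof}
The lower bound follows from Theorem \ref{th:square}. For the upper bounds, Lemma \ref{le:basic}(ii) allows us to consider $N_\cS/N$ instead of $\rho$. Fix $\tau\in(0,1)$ with $\gamma'=(1-\tau^2)/(1+\tau^2)>\gamma$. In each of the three families below $\gamma_*\to\gamma'$ as $\varepsilon\to0$, so the constraint holds for small $\varepsilon$.

First, let $p,q\in\R^n$ be unit vectors with $\|pq\|=\eta_n$. After multiplying $p$ by a power of $z$, we may assume $\deg p=n-1$. Apply Lemma \ref{le:limit} with $Q=\Pi=pp^\top$ and $x=(I-\tau^2\Pi)^{-1}q$. The right-hand side of \eqref{limit} tends to $-(p^\top h)pq^\top$. Therefore $N_\cS/N\to\|pq\|=\eta_n$.

Second, apply the lemma with $p=z^{n-2}$, $Q=\Pi$ and $x=z^{n-1}$. With $w=\Pi h$, the right-hand side of \eqref{limit} tends to $\tau^2xw^\top-wx^\top$. Its antidiagonal sums form the polynomial $(\tau^2-1)z^{n-1}w$. Its squared Frobenius norm is $(1+\tau^4)\|w\|^2-2\tau^2(x^\top w)^2$, which is largest for $h=z^{n-2}$. Hence
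\[
\frac{N_\cS}N\to\frac{1-\tau^2}{\sqrt{1+\tau^4}}\le\sqrt2\,\gamma',
\]
and $\gamma'$ can be taken arbitrarily close to $\gamma$.

Third, let $m>n$ and $0<\varepsilon\le1$. Set $\lambda=\tau\varepsilon$, $a_{n-2}=1$ and $a_{2n-1}=\varepsilon$, and let all other $a_k$ vanish. Every row of $A=H(a)$ has at most one nonzero entry, and row $n-1$ is zero. Thus $A^\top A$ is diagonal. Its last entry is $\varepsilon^2$, and its other entries are at least $1$. Put
\[
x=z^{n-2},\qquad r=\lambda^2+\varepsilon z^{n-1},\qquad b=Ax+r .
\]
Since $A^\top r=\lambda^2x$, these are the solution and the residual for $b$. For $h=z^{n-1}$ we have $Ph=z^{n-1}/d_n$ and $APh=\varepsilon z^n/d_n$, so
\[
g(h)=\frac{\lambda^2z^{n-1}+\varepsilon z^{2n-2}-\varepsilon z^{2n-2}}{\varepsilon^2+\lambda^2},\qquad
\|G(h)\|_F\ge\frac{\sqrt2\,\varepsilon}{\varepsilon^2+\lambda^2}.
\]
For a unit vector $h$ orthogonal to $z^{n-1}$ we have $\|Ph\|\le1$ and $\|APh\|\le1$, whence $\|g(h)\|\le\lambda^2+\varepsilon+1\le3$. It follows that $N_\cS\le4$ and $N\ge1/(\sqrt2\,\varepsilon)$, so $N_\cS/N\to0$.
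\end{proof}

\begin{remark}
Lemma \ref{le:basic}(i) reduces the constant $\sqrt{2n}$ in \eqref{old} to $\sqrt n$. Its order is optimal for $m=n$. Indeed, the first family, with $p=q=(1,\dots,1)^\top/\sqrt n$, gives values of $\kappa_\cS/\kappa$ approaching $\|p^2\|=\sqrt{(2n^2+1)/(3n)}$.
\end{remark}

In Theorem \ref{th:inf} the right-hand side may be large, so that perturbations of $A$ dominate. The next result needs no such scaling and covers all three kinds of condition numbers.

\begin{theorem}\label{th:three}
For every $n\ge3$ there is a family of $n\times n$ Toeplitz (or Hankel) problems with $L=I$ and $\lambda\to0$, in which $\|A\|$ and $\|b\|$ converge to positive limits, such that
\[
\kappa_\cS,\ {\sf m}_\cS,\ {\sf c}_\cS\le C_n,\qquad\kappa,\ {\sf m},\ {\sf c}\ge\frac1{C_n\lambda}.
\]
The constant $C_n$ depends only on $n$.
\end{theorem}

\begin{proof}
Let $A_0=H(a)$ with $a_k=\sum_{j=1}^{n-2}j^k\ge1$. Since $q^\top A_0q=\sum_jq(j)^2$, its null space is $\mathcal K_p$ with $p=\prod_{j=1}^{n-2}(z-j)$. The vector $\hat x=(z-1)p$ lies in $\mathcal K_p$. It has no zero entry, because all its roots are positive.

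Apply Lemma \ref{le:limit} with $Q=\Pi$, $\tau=1$ and $x=\hat x/\varepsilon$. Then $b\to A_1\hat x+\hat x$. This limit is nonzero, since $\Pi$ maps it to $2\hat x$. By \eqref{limit},
\[
2\varepsilon^2G(h)=\hat x(\Pi h)^\top-(\Pi h)\hat x^\top+\Oh(\varepsilon).
\]
The leading term is skew-symmetric, so its antidiagonal sums vanish. It is nonzero for some $h$, because $\Pi$ has rank two. Thus $[D_\cS,PA^\top]=\Oh(\varepsilon^{-1})$, whereas some entry of $D$ has exact order $\varepsilon^{-2}$. Every entry of $x$ has exact order $\varepsilon^{-1}$, and every entry of $A$ exceeds $1/2$ for small $\varepsilon$. The six bounds now follow from the formulas of Section \ref{sec:pre}.
\end{proof}

\section{Clustered Singular Values}\label{sec:cluster}

In the preceding examples, one or two singular values are much smaller than the rest. We now show that, in fixed dimensions, the ratio can tend to zero only if there is a large gap among the first few singular values of $P$. A shift of $h$ moves the two terms of $g(h)$ in opposite directions, and this separates them.

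Following the idea of displacement rank \cite{KKM}, we note that $Z_m^\top A-AZ_n$ is supported on its last row and column, and $A^\top Z_m^\top-Z_nA^\top$ on its first row and column. Therefore
\begin{equation}\label{disp}
\rank(Z_m^\top A-AZ_n)\le2,\qquad\rank(A^\top AZ_n-Z_nA^\top A)\le4 .
\end{equation}
For a general $L$ put $\ell=\rank(L^\top LZ_n-Z_nL^\top L)$. This number is the same for $L$ and $LJ$. It is zero for $L=I$. By \eqref{disp}, whose proof applies to any shape, it is at most four for every Toeplitz or Hankel $L$, including the usual difference operators.

\begin{theorem}\label{th:cluster}
Let $A$ be an $m\times n$ Toeplitz or Hankel matrix, let $L$ be arbitrary, and suppose that $n\ge\ell+5$. Put
\[
\chi_1=\frac{s_{\ell+5}(P)}{s_1(P)},\qquad\chi_2=\frac{s_{\ell+5}(AP)}{s_1(AP)} .
\]
For every right-hand side,
\[
\rho\ge\max\left\{\frac{\min\{\chi_1,\chi_2\}\,\eta_{m,n}}{2m+3},\ \frac{\chi_1\,\eta_{m,n}^2}{4(m+1)\sqrt n}\right\}.
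\]
In particular, if $L=I$ and at least five singular values of $A$ are at most $\lambda$, then $\rho\ge\eta_{m,n}^2/(8(m+1)\sqrt n)$.
\end{theorem}

\begin{proof}
Write $Z=Z_n$ and $\eta=\eta_{m,n}$. Let $\mathcal H$ be the space of all $h$ for which $w=Ph$ and $y=Aw$ satisfy
\[
w_{n-1}=0,\quad y_0=0,\quad(AZw)_{m-1}=0,\quad(A^\top AZw)_0=0,\quad L^\top LZw=ZL^\top Lw .
\]
Its codimension is at most $\ell+4$. Let $h\in\mathcal H$ be a unit vector.

The first condition gives $Zw=zw$, and $(AZw)_i=y_{i+1}$ for $i\le m-2$. By the next two conditions, $AZw=z^{-1}y$. For $j\ge1$ it follows that
\[
(A^\top AZw)_j=\sum_{i=0}^{m-2}a_{i+j}y_{i+1}=(A^\top y)_{j-1}.
\]
The last two conditions now give $P^{-1}Zw=ZP^{-1}w$, that is, $PZh=Zw$. Consequently $g(h)=rw-yx$ and $g(Zh)=z\,rw-z^{-1}yx$, and so
\begin{equation}\label{separate}
(z^2-1)\,rw=zg(Zh)-g(h),\qquad(z^2-1)\,yx=zg(Zh)-z^2g(h).
\end{equation}
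Both right-hand sides have norm at most $2N_\cS$.

For $f\in\R^{m+n-1}$, the even and the odd coefficients form two sequences of length at most $m$. The smallest eigenvalue of the second difference matrix of order $m$ is $4\sin^2(\pi/(2m+2))\ge4/(m+1)^2$. Hence $\|(z^2-1)f\|\ge2\|f\|/(m+1)$, and \eqref{separate} implies
\[
\eta\max\{\|r\|\|Ph\|,\ \|x\|\|APh\|\}\le(m+1)N_\cS .
\]
Maximizing over $h\in\mathcal H$ and using the Courant--Fischer theorem, we obtain
\begin{equation}\label{both}
\chi_1\eta\,\|P\|\|r\|\le(m+1)N_\cS,\qquad\chi_2\eta\,\|AP\|\|x\|\le(m+1)N_\cS .
\end{equation}
Lemma \ref{le:basic} gives the first bound.

For the second bound, \eqref{grad} shows that $\eta\|AP\|\|x\|\le N_\cS+\sqrt n\|P\|\|r\|$. With the first inequality in \eqref{both}, this yields $N\le3(m+1)\sqrt n\,N_\cS/(\chi_1\eta^2)$, and Lemma \ref{le:basic}(i) applies again. In the special case, $\chi_1=d_n/d_{n-4}\ge1/2$.
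\end{proof}

\begin{remark}
For $m=n$ and $L=I$, the exponential rate of the first bound is optimal, even with five singular values below $\lambda$. Take $p=p_{n-5}$ from \eqref{pk}, and apply Lemma \ref{le:limit} with null space $\mathcal K_p$, $A_1=E_4^p$, $\tau=2$ and $x=p(-z)/\|p\|$. By \eqref{symbol}, $A_1$ maps $pf$ to $pz^4f(1/z)$ when $\deg f\le4$. So $Q^2=\Pi$, and $\chi_1,\chi_2\to1$ as $\varepsilon\to0$.

By Bernstein's inequality, $|p|\ge\delta^{n-5}/2$ on an arc of length $1/n$. Interpolation at five equally spaced points of this arc shows that $|f|\ge cn^{-4}\|f\|$ at one of them, with an absolute constant $c>0$. Since $\|pfx\|\le2\|f\|/\|p\|$, the maximum $\theta$ of $\|wx\|$ over unit vectors $w\in\mathcal K_p$ is $\Oh(n^5\delta^{-2n})$. By \eqref{inner}, $\|Qx\|\le\theta$. For large $n$, \eqref{limit} therefore gives
\[
\lim_{\varepsilon\to0}\frac{N_\cS}{N}\le\frac{(4\sqrt n+1)\theta}{1-4\theta}=\Oh(n^6\delta^{-2n}),
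\]
and Lemma \ref{le:basic}(ii) transfers this to $\rho$.
\end{remark}

\section{Noisy Right-Hand Sides}\label{sec:noise}

In this section we show that noise in $b$ removes the exponential factor from the lower bounds. Let $R=I-APA^\top$, so that $r=Rb$. For fixed $h$, we can write $g(h)=B_hb$ with a matrix $B_h$ independent of $b$. By \eqref{grad},
\begin{equation}\label{Bh}
B_h^\top e=REPh-APE^\top APh,\qquad E=H(e).
\end{equation}
We put
\[
\Phi=\max_{\|h\|=1}\|B_h\|_F,\qquad\mu=m-n+1,\qquad k_\lambda=\frac{\tr P}{\|P\|}\in[1,n],
\]
and note that $m\le n\mu$. Let $u$ be a unit eigenvector of $P$ for the eigenvalue $\|P\|$, and define
\[
\gamma_L=1-2\|P\|\|Au\|^2=\frac{\lambda^2\|Lu\|^2-\|Au\|^2}{\lambda^2\|Lu\|^2+\|Au\|^2}.
\]

\subsection{Mean square estimates}

\begin{lemma}\label{le:rows}
For every $L$ we have $\Phi\ge\gamma_L\sqrt\mu\,\|P\|$. For $L=I$ we have $\Phi\ge\gamma_n\sqrt\mu\,\|P\|$.
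\end{lemma}

\begin{proof}
Let $B=B_u/\|P\|$, so that $B^\top e=REu-APE^\top Au$. Put $y_s=V_su$ for $0\le s\le m-n$. By Lemma \ref{le:symbol} and \eqref{window},
\[
y_s^\top B^\top e_s^u=1-y_s^\top APA^\top y_s-(PA^\top y_s)^\top(E_s^u)^\top Au\ge1-2\|P\|\|Au\|^2=\gamma_L .
\]
If $\gamma_L\ge0$, summing squares gives $\|B\|_F^2\ge\mu\gamma_L^2$. This proves the first claim. It also proves the second when $\sigma_n\le\lambda$, since then $\gamma_L=\gamma_n$.

Now let $L=I$ and $\sigma_n>\lambda$. Put $\phi=\sigma_n^2/d_n$, so that $\gamma_n=2\phi-1$. Let $\Pi$ be the orthogonal projector onto the range of $A$, and let $c_s=\|\Pi y_s\|$. We estimate $B(I-\Pi)$ and $B\Pi$ with different test vectors. With $v=Au$, Lemma \ref{le:symbol} and \eqref{window} give
\[
(I-\Pi)B^\top e_s^u=(I-\Pi)y_s,\qquad\Pi B^\top e^v_{-s}=\Pi RE^v_{-s}u-APA^\top y_s .
\]
On the range of $A$, the eigenvalues of $APA^\top$ are at least $\phi$. Hence $\|APA^\top y_s\|\ge\phi c_s$ and $\|\Pi R\|\le1-\phi$. Writing $(\cdot)_+$ for the positive part, we obtain
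\[
\|B\|_F^2=\|B(I-\Pi)\|_F^2+\|B\Pi\|_F^2\ge\sum_{s=0}^{m-n}\left[1-c_s^2+(\phi c_s-1+\phi)_+^2\right].
\]
The derivative of the bracket with respect to $c_s\in[0,1]$ is at most $-2c_s+2\phi^2c_s\le0$. So the bracket is at least its value $\gamma_n^2$ at $c_s=1$.
\end{proof}

The next estimate uses all singular values and does not require any of them to be separated from $\lambda$.

\begin{lemma}\label{le:trace}
If $L=I$, then $\sqrt n\,\Phi\ge\left(k_\lambda/2-5(mn)^{1/4}\right)\|P\|$.
\end{lemma}

\begin{proof}
Put $F(E)=PE^\top R-PA^\top EPA^\top$. By \eqref{Bh}, row $k$ of $B_h$ is $h^\top F(S_k)$. For $z\in\T$ let $\psi_n=(1,z,\dots,z^{n-1})^\top$, so that $\sum_kz^kS_k=\psi_m\psi_n^\top$. Summing $\|B_h\|_F^2$ over an orthonormal basis and using Parseval's identity, we get
\begin{equation}\label{parseval}
\sqrt n\,\Phi\ge\Big(\sum_k\|F(S_k)\|_F^2\Big)^{1/2}\ge\int\|F(\psi_m\psi_n^\top)\|_F .
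\end{equation}
Define $X=AP^2$ and the functions
\[
f=\psi_m^*X\psi_n,\qquad T_1=\|P\psi_n\|\|R\psi_m\|,\qquad T_2=\|PA^\top\psi_m\|\|AP\psi_n\| .
\]
We have $F(\psi_m\psi_n^\top)=(P\psi_n)(R\psi_m)^\top-(PA^\top\psi_m)(AP\psi_n)^\top$ and $RAP=\lambda^2X$. Therefore $\|F(\psi_m\psi_n^\top)\|_F^2=T_1^2+T_2^2-2\lambda^2|f|^2$, which implies
\begin{equation}\label{split}
\|F(\psi_m\psi_n^\top)\|_F\ge\frac{T_1+T_2}{\sqrt2}-\sqrt2\,\lambda|f| .
\end{equation}

We first bound the integral of $T_1+T_2$ from below. Let $u_1,\dots,u_n$ and $v_1,\dots,v_m$ be orthonormal right and left singular vectors of $A$, with $\sigma_j=0$ and $d_j=\lambda^2$ for $j>n$. Since $\int\psi_n\psi_m^*=V_0^\top$, real symmetric matrices $Y$ and $W$ satisfy
\[
\int\|Y\psi_m\|\|W\psi_n\|\ge\operatorname{Re}\int\psi_m^*YV_0W\psi_n=\tr(YV_0WV_0^\top).
\]
For $T_1$ take $Y=R$ and $W=P$. For $T_2$ take $Y=\sum_j(\sigma_j/d_j)v_jv_j^\top$ and $W=\sum_i(\sigma_i/d_i)u_iu_i^\top$. With $c_{ij}=v_j^\top V_0u_i$, this gives
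\[
\int(T_1+T_2)\ge\sum_{i=1}^n\frac1{d_i}\sum_{j=1}^mc_{ij}^2\,\frac{\lambda^2+\sigma_i\sigma_j}{\lambda^2+\sigma_j^2}.
\]
Here $\sum_jc_{ij}^2=1$, and $\sum_j\sigma_j^2c_{ij}^2\le\sigma_i^2$ by \eqref{window}. If $\sigma_i=0$, the inner sum is $1$. Otherwise the last fraction is at least $\min\{1,\sigma_i/\sigma_j\}\ge1-\sigma_j^2/(4\sigma_i^2)$, so the inner sum is at least $3/4$. Thus
\begin{equation}\label{mainterm}
\int(T_1+T_2)\ge\tfrac34\tr P .
\end{equation}

Next we bound the integral of $|f|$. By \eqref{disp}, the commutator $Z_nP-PZ_n=P(P^{-1}Z_n-Z_nP^{-1})P$ has rank at most $4$. Hence
\[
K=Z_m^\top X-XZ_n=(Z_m^\top A-AZ_n)P^2+A(Z_nP^2-P^2Z_n)
\]
has rank at most $10$ and norm at most $2\|X\|$. Its singular value decomposition and the Cauchy--Schwarz inequality give $\int|\psi_m^*K\psi_n|\le20\|X\|$. Let $\iota$ denote the first unit vector of the appropriate length. From $Z_n\psi_n=\bar z(\psi_n-\iota)$ we obtain
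\[
(z-\bar z)f=\psi_m^*K\psi_n+z\,\iota^\top X\psi_n-\bar z\,\psi_m^*X\iota .
\]
So $\int|\operatorname{Im}z||f|\le11\|X\|$. For $w>0$, the set where $|\operatorname{Im}z|\le w$ has measure at most $w$, and $|f|\le\sqrt{mn}\,\|X\|$ everywhere. Consequently
\begin{equation}\label{cross}
\int|f|\le\min_{w>0}\left(\frac{11}w+w\sqrt{mn}\right)\|X\|=2\sqrt{11}\,(mn)^{1/4}\|X\| .
\end{equation}
Finally, $\lambda\|X\|=\max_i\lambda\sigma_i/d_i^2\le\|P\|/2$. Combining \eqref{parseval}--\eqref{cross}, we find
\[
\sqrt n\,\Phi\ge\frac3{4\sqrt2}\tr P-\sqrt{22}\,(mn)^{1/4}\|P\|,
\]
which implies the assertion.
\end{proof}

\subsection{Probabilistic bounds for the ratio}

\begin{theorem}\label{th:noise}
Let $A\ne0$ be an $m\times n$ Toeplitz or Hankel matrix. Let $b=b_0+\varsigma\xi$, where $\xi$ is a standard Gaussian vector, and $A$, $L$, $\lambda$, $b_0$ and $\varsigma>0$ are fixed independently of $\xi$. Put $\beta=\max\{\sqrt\mu,\ k_\lambda/(12\sqrt n)\}$. For $0<t\le1/2$, each of the following bounds holds with probability at least $1-2t$.
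\begin{itemize}
\item[\rm(i)] If $L=I$, then $\rho\ge\frac12\min\{1,\ t\gamma_n\varsigma\beta/\omega\}$.
\item[\rm(ii)] If $L=I$ and $b_0=0$, then
\[
\rho\ge\frac{t\gamma_n\beta}{2\sqrt{m-n+k_\lambda}}\ge\frac{t\gamma_n}{8n^{1/4}} .
\]
For $m\ge2n$, the middle expression is at least $t\gamma_n/3$.
\item[\rm(iii)] If $L$ is arbitrary and $\gamma_L>0$, then $\rho\ge\frac12\min\{1,\ t\gamma_L\varsigma\sqrt{\mu/2}\,/\omega\}$.
\item[\rm(iv)] If $L$ is arbitrary, $\gamma_L>0$ and $b_0=0$, then $\rho\ge t\gamma_L/(3\sqrt n)$.
\end{itemize}
\end{theorem}

\begin{proof}
Choose a unit vector $h$ with $\|B_h\|_F=\Phi$. It does not depend on $b$, and $N_\cS\ge\|B_hb\|$. By Lemma \ref{le:basic}(i), an inequality $N_\cS\ge cN$ implies $\rho\ge\frac12\min\{1,c\}$.

Let $L=I$. We may assume $\gamma_n>0$. Since $(m/n)^{1/4}\le\sqrt\mu$, Lemmas \ref{le:trace} and \ref{le:rows} give
\[
\frac{k_\lambda\|P\|}{2\sqrt n}\le\Phi+5\sqrt\mu\,\|P\|\le\frac{6\Phi}{\gamma_n}.
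\]
Together with Lemma \ref{le:rows}, this shows that $\Phi\ge\gamma_n\beta\|P\|$. By Lemma \ref{le:gauss}, $N_\cS\ge t\varsigma\Phi$ with probability at least $1-2t$. Since $N\le\|P\|\omega$, part (i) follows.

For (ii), write $\omega=\|Cb\|$, where $C$ is obtained by stacking $R$ and $\|P\|^{-1/2}PA^\top$. As $\lambda^2\le d_n$,
\[
\|C\|_F^2=m-n+\sum_{i=1}^n\frac{\lambda^4+d_n\sigma_i^2}{d_i^2}\le m-n+k_\lambda .
\]
The second estimate of Lemma \ref{le:gauss} gives $N_\cS\ge t\gamma_n\beta N/\sqrt{m-n+k_\lambda}$ with probability at least $1-2t$. It remains to note that
\[
\beta^2\le m-n+k_\lambda\le\beta^2+12\sqrt n\,\beta\le13\sqrt n\,\beta^2,
\]
and that $m-n+k_\lambda\le m\le2\beta^2$ when $m\ge2n$.

Parts (iii) and (iv) follow in the same way from $\Phi\ge\gamma_L\sqrt\mu\,\|P\|$ and $N\le\sqrt2\,\|P\|\omega\le\sqrt2\,\|P\|\|b\|$. In (iv), take $C=I/\sqrt m$ in Lemma \ref{le:gauss} and use $\mu/m\ge1/n$.
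\end{proof}

\begin{remark}
Suppose that $L=I$ and that at least half of the singular values are at most $\lambda/2$, as is common for discrete ill-posed problems. Then $\gamma_n\ge3/5$ and $k_\lambda\ge2n/5$, so $m\le\mu+n\le901\beta^2$. For arbitrary exact data $b_0$, part (i) gives
\[
\rho\ge\frac12\min\left\{1,\ \frac{t\,\varsigma\sqrt m}{51\,\omega}\right\},\qquad\omega^2\le\|r\|^2+\tfrac54\lambda^2\|x\|^2,
\]
with probability at least $1-2t$. Whenever $\|r\|$ and $\lambda\|x\|$ are at most a fixed multiple of the noise level $\varsigma\sqrt m$, this bound is independent of the dimensions.
\end{remark}

\section{Concluding Remarks}

We have complemented the upper bounds of \cite{DWQ} with lower bounds for the normwise ratio for Toeplitz and Hankel matrices. In standard form, the worst-case ratio is zero for rectangular matrices, and it is $\min\{\gamma,\eta_n\}$ up to a factor $\Oh(\sqrt n)$ for square ones. Five singular values below $\lambda$ suffice for a positive bound in every shape. For white noise data, with $\lambda$ relatively separated from $\sigma_n$, structure lowers the absolute normwise condition number by at most a factor $\Oh(n^{1/4})$ at any fixed confidence level.

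We do not know whether the exponent $1/4$ or the number five is optimal. For the mixed and componentwise ratios we have proved only the negative result of Theorem \ref{th:three}. Individual solution components and the Vandermonde and Cauchy structures are not treated here, and Theorem \ref{th:noise} does not cover parameters chosen from the noisy data.

\end{document}
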